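# Invisible Edges and Size-Independent Stability for Limited Angle Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sample is measured along an open convex cone of beam directions, its Fourier transform is unknown on a double cone, the missing wedge. We determine, in every dimension, which piecewise constant images of locally finite edge measure and polynomial growth have their whole spectrum in this wedge. Up to constants, they are exactly the locally finite combinations of zero-counting functions of entire functions with the Lee–Yang property. No periodicity, positivity or smoothness is assumed. We then show that these zero sets are the only obstruction to stability. For a compact, translation invariant family of edge sets with boundedly many crossings per unit length of beam, a local Lipschitz estimate holds in a weak norm if and only if no member contains a Lee–Yang set. The constant is not explicit, but it is independent of the size of the sample. Examples include well separated convex grains, and laminates in which every edge is microlocally invisible.

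## 1 Introduction

### 1.1 Problem Formulation

In limited angle tomography the data determine the Fourier transform of a sample $u$ only outside a double cone $W$. Tovey et al. [1] reconstruct piecewise constant samples from such data by coupling total variation with a directional prior on the sinogram. They leave open how the invisible singularities should be regularised. Behind this lies a more basic question: which edges of a piecewise constant sample are really lost?

There are two classical answers. Microlocal analysis shows that an edge whose normal points into the missing wedge produces no singularity in the data [2, 3]. On the other hand, a compactly supported sample loses nothing, because its Fourier transform is entire. This continuation is severely ill-conditioned [4]. It also says nothing about periodic or unbounded samples, and gives no estimate that survives as the sample grows. We therefore consider two problems.

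1. Which piecewise constant images have their spectrum in $W$?
2. For which classes of samples do the data control the edges, with a constant independent of the size of the sample?

The answers are not determined by the directions of the edges. Let $W=\{|\xi_1|\le L|\xi_2|\}$ and, for small $\varepsilon>0$, compare
$$\sin y=\varepsilon\sin Lx\qquad\text{with}\qquad y=j+\varepsilon\sin Lx,\quad j\in\mathbb Z .$$
Both describe stacks of almost horizontal waves, and all their normals lie in $W$. The first is the edge set of an image that produces no data. For images with the second edge set, the data control the edges with a Lipschitz estimate.

### 1.2 Context and Proposed Approach

Recovery guarantees for piecewise constant images are available under a non-degenerate source condition [5]. From low-pass Fourier data they are available for axis-parallel edges [6] and for edges on the zero set of a trigonometric polynomial [7]. These results do not describe the null space created by a missing wedge.

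The closest earlier work comes from the theory of Fourier quasicrystals. Following a construction of Kurasov and Sarnak [8], Meyer [9] introduced *lighthouses*, which are positive periodic singular measures with spectrum in a double cone. Lee–Yang polynomials provide examples. Alon and Kummer [10] proved the following converse. Suppose a periodic immersed $C^{1+\epsilon}$ hypersurface carries the lighthouse $|\nu\cdot e|\,d\mathcal H^{n-1}$, where $e$ is positive on the cone and has rationally independent entries. Then the hypersurface is the zero set of an essentially Lee–Yang polynomial. Related algebraicity theorems for crystalline measures appear in [11, 12], and necessary conditions on supports in the torus appear in [13].

In tomography the unknown is a difference of two images. It is therefore signed, its edges have no given regularity, and it need not be periodic. We allow all three. The proof in [10] uses the classification of one-dimensional Fourier quasicrystals. Ours uses Rothstein's theorem on separately meromorphic functions [14, 15].

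Two further ideas have a history. The principle that thin supports with analytic averages must be analytic appears in the converse of Abel's theorem [16] and in the work of Kaneko [17]. Deducing stability from uniqueness for all limits of translates goes back to Beurling's sampling theory [18].

### 1.3 Overview and Contributions

Section 2 introduces Lee–Yang hypersurfaces and their counting functions. Section 3 solves the first problem for images of locally finite edge measure and polynomial growth (Theorem 3.1). The underlying result, Theorem 3.2, obtains the conclusion of [10] about the support without its assumptions on regularity, sign or density, and extends it to the non-periodic setting.

Section 4 solves the second problem for compact, translation invariant families of sparse edge sets (Theorem 4.2). In the plane it bounds the edge error by the $L^2$ error of the measured sinogram, uniformly in the diameter of the sample. Section 5 gives stable and unstable examples.

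## 2 Preliminaries

We use [19] for functions of bounded variation, [20] for complex analytic sets and [21] for distributions. Throughout, $n\ge2$, $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$ and $\operatorname{spec}u=\operatorname{supp}\hat u$.

### 2.1 The X-ray Transform

Let $\mathcal C\subset\mathbb R^n$ be a non-empty open convex cone whose closure contains no line. Its elements are the beam directions, and it may be arbitrarily narrow. For a unit vector $e\in\mathcal C$ and $x'\in e^\perp$, put
$$\mathcal Ru(e,x')=\int u(x'+te)\,dt .$$
The Fourier transform of $\mathcal Ru(e,\cdot)$ is $\hat u|_{e^\perp}$. Define
$$K=\{\xi:\xi\cdot e\ge0\text{ for all }e\in\mathcal C\},\qquad W=K\cup(-K),\qquad T=\mathbb R^n+i\mathcal C .$$
A vector $\xi\neq0$ is orthogonal to some $e\in\mathcal C$ exactly when $\xi\notin W$. Also, for each $e\in\mathcal C$ there is $c>0$ with $|\xi\cdot e|\ge c|\xi|$ on $W$.

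For an unbounded sample the line integrals may diverge, and we take the data to be $\hat u$ outside $W$. The case $n=2$ is ordinary limited angle tomography.

Given a unit vector $e\in\mathcal C$, *adapted coordinates* are orthonormal coordinates $x=(x',y)$ in which $e=(0,1)$. We write their complexification as $z=(z',w)$.

### 2.2 Piecewise Constant Images

**Definition 2.1.** An *image* is a real function $u\in BV_{\rm loc}(\mathbb R^n)$ such that $Du$ is carried by the jump set $J_u$ and, for some $C,k$ and all $R$,
$$\mathcal H^{n-1}(J_u\cap B(0,R))<\infty,\qquad |Du|(B(0,R))\le C(1+R)^k .$$

Images form a vector space, and they are tempered by the Poincaré inequality. Their edges may have corners, junctions and infinitely many components in a bounded region.

### 2.3 Lee–Yang Hypersurfaces

**Definition 2.2.** A *Lee–Yang hypersurface* is the zero set $Z\subset\mathbb C^n$ of an entire function with no zeros in $T\cup(-T)$. Its real part $Z_{\mathbb R}=Z\cap\mathbb R^n$, when non-empty, is a *Lee–Yang set*.

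Every complex hypersurface in $\mathbb C^n$ has a reduced entire defining function $F$. Hence irreducible components and locally finite unions of Lee–Yang hypersurfaces are again Lee–Yang.

Let $\Lambda_\pm$ be holomorphic logarithms of $F$ on the convex sets $\pm T$. Both extend holomorphically near each point of $\mathbb R^n\setminus Z$. There we define the *counting function*
$$N_Z=\frac{\Lambda_--\Lambda_+}{2\pi i}.$$
It is integer valued, locally constant, and unique up to an additive integer.

**Lemma 2.3.** *Let $Z$ be a Lee–Yang hypersurface and use coordinates adapted to $e$.*

1. *There is $L$, locally uniform in $e$, such that*
$$|\operatorname{Im}w|\le L|\operatorname{Im}z'|\quad\text{on }Z. \tag{2.1}$$
2. *The projection $(x',y)\mapsto x'$ is an open map on $Z_{\mathbb R}$.*
3. *The real points of $Z'=\{F=\partial_wF=0\}$ are $\mathcal H^{n-1}$-null. In particular, $F(x',\cdot)$ has only simple zeros for almost every real $x'$.*
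4. *Along a line with direction $e$, the function $N_Z$ increases at each zero of $F$ by its multiplicity. Moreover $N_Z\in BV_{\rm loc}$, its jumps equal one $\mathcal H^{n-1}$-almost everywhere on $Z_{\mathbb R}$, and $\operatorname{supp}DN_Z=Z_{\mathbb R}$.*

*Proof.* For (1), choose $L$ with $B(e,1/L)\subset\mathcal C$. In particular, $F(x',\cdot)$ has only real zeros when $x'$ is real, and (2) follows from Hurwitz's theorem.

If $Z'$ contained a hypersurface, then that hypersurface would be tangent to $e$ at its generic points, because $F$ is reduced. It would then contain a complex line in direction $e$, contradicting (2.1). So $\dim_{\mathbb C}Z'\le n-2$. The real points of such a set form a real analytic set of dimension at most $n-2$, which proves (3).

As $y$ passes a zero of multiplicity $m$, the imaginary part of $\Lambda_\pm(x',y\pm i0)$ changes by $\mp\pi m$. Thus $N_Z$ increases by $m$. Being monotone in every direction of the open cone $\mathcal C$, the function $N_Z$ is locally bounded and locally of bounded variation. Away from $Z'$, the set $Z_{\mathbb R}$ is an analytic graph across which $N_Z$ jumps by one. Such points are dense in $Z_{\mathbb R}$ by (2) and (3). ∎

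**Theorem 2.4.** *If $N_Z$ is an image, then $\operatorname{spec}N_Z\subset W$.*

For Lee–Yang polynomials on the torus this is the construction in [8, 9]. The general case is proved in Appendix A.

**Example 2.5.** Let $n=2$ and $\mathcal C=\{y>L|x|\}$, so that $W=\{|\xi_1|\le L|\xi_2|\}$. The following are Lee–Yang sets.

- Lines of slope at most $L$ in modulus.
- The hyperbola $(y-sx)(y+sx)=1$ with $0<s\le L$. On $T$ both factors lie in the upper half-plane, so their product is not $1$.
- The curve $\sin y=\varepsilon\sin Lx$ with $0<\varepsilon<1$. Suppose $|\operatorname{Im}w|>a:=L|\operatorname{Im}z|$. Then $\sin w$ lies outside the filled ellipse with semi-axes $\cosh a$ and $\sinh a$, whereas $\varepsilon\sin Lz$ lies in it.

### 2.4 Meromorphic Extension

We need the following consequence of classical results.

**Lemma 2.6.** *Let $U\subset\mathbb C^{n-1}$ be a polydisc, $\Delta\subset\mathbb C$ a disc, and $G$ holomorphic on $U\times\Delta$. Let $A\subset U\cap\mathbb R^{n-1}$ have positive measure. If $G(a,\cdot)$ extends meromorphically to $\mathbb C$ for every $a\in A$, then $G$ extends meromorphically to $U\times\mathbb C$.*

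*Proof.* The set $A$ is not pluripolar, and it becomes locally pluriregular after removing a pluripolar subset [22]. For a locally pluriregular $A$, Rothstein's theorem [15, Theorem 4.1] states that $G$ extends meromorphically to a neighbourhood of $(U\times\Delta)\cup(A\times\mathbb C)$.

Let $r(z')$ be the supremum of the radii of discs $\Delta'$, concentric with $\Delta$, such that $G$ extends meromorphically to $V\times\Delta'$ for some neighbourhood $V$ of $z'$. By Levi's theorem on the radius of meromorphy, $-\log r$ is plurisubharmonic or identically $-\infty$ ([23], see also [15, Section 4]). It equals $-\infty$ on the non-pluripolar set $A$. Hence $r\equiv\infty$. ∎

## 3 The Invisible Images

**Theorem 3.1.** *For an image $u$ the following are equivalent.*

- (a) $\operatorname{spec}u\subset W$.
- (b) $\operatorname{spec}u\setminus W$ *is bounded.*
- (c) *There are real numbers $c,a_j$ and a locally finite family of distinct irreducible Lee–Yang hypersurfaces $Z_j$ such that*
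$$u=c+\sum_ja_jN_{Z_j}.$$

Here the $N_{Z_j}$ are normalised to vanish at a common point, which makes the sum locally finite.

The main step holds for distributions. Let $\mu\in\mathcal S'$ have $\operatorname{spec}\mu\setminus W$ bounded. In adapted coordinates, $|\xi|\le C(1+|\xi_n|)$ on $\operatorname{spec}\mu$. Take a smooth $\kappa$ with bounded derivatives, equal to one near $\operatorname{spec}\mu$ and supported within distance one of it. Define the *slices* $\mu_{x'}\in\mathcal S'(\mathbb R)$ by
$$\langle\mu_{x'},\varphi\rangle=(2\pi)^{-n}\big\langle\hat\mu,\ \kappa(\xi)e^{ix'\cdot\xi'}\hat\varphi(-\xi_n)\big\rangle. \tag{3.1}$$
The test function on the right is Schwartz and depends smoothly on $x'$. We have $\langle\mu,\psi\otimes\varphi\rangle=\int\psi(x')\langle\mu_{x'},\varphi\rangle dx'$. By continuity in $x'$, it follows that $\{x'\}\times\operatorname{supp}\mu_{x'}\subset\operatorname{supp}\mu$.

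**Theorem 3.2.** *Let $0\ne\mu\in\mathcal S'(\mathbb R^n)$ with $\operatorname{spec}\mu\setminus W$ bounded. Assume one of the following.*

1. *For one unit vector $e\in\mathcal C$, the slice $\mu_{x'}$ has discrete support for all $x'$ in a set $A$ of positive measure.*
2. *$\mu$ is a complex Radon measure carried by a Borel set $E$ of locally finite $\mathcal H^{n-1}$ measure.*

*Then $\operatorname{supp}\mu$ is a Lee–Yang set. If $\mu$ is $2\pi\mathbb Z^n$-periodic, then $\operatorname{supp}\mu$ is the real zero set of a trigonometric polynomial with no zeros in $T\cup(-T)$.*

### 3.1 Sketch Proof

The two halves of $W$ split $\mu$ into boundary values of holomorphic functions on $T$ and $-T$. On a beam where the slice has discrete support, these join to form a meromorphic function of one variable. Lemma 2.6 spreads this from a set of beams of positive measure to all of $\mathbb C^n$. The polar set avoids both tubes, so it is Lee–Yang. When $\mu$ is a derivative of an image, the jumps are residues of a closed form, and so they are constant on irreducible components.

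### 3.2 Proof of Theorem 3.2

*Step 1: assumption (2) implies assumption (1).* Work in a bounded box. Disintegrate $\mu=\lambda(dx')\otimes\sigma_{x'}$, where $\lambda$ is the projection of $|\mu|$. For $\lambda$-almost every $x'$, the measure $\sigma_{x'}$ is carried by the slice $E_{x'}$. For each test function $\varphi$,
$$\langle\sigma_{x'},\varphi\rangle\,\lambda(dx')=\langle\mu_{x'},\varphi\rangle\,dx' .$$
Take absolutely continuous parts and use a countable dense set of $\varphi$. This gives $\mu_{x'}=(d\lambda/dx')\sigma_{x'}$ for almost every $x'$. By Eilenberg's inequality, $E_{x'}$ is finite in the box for almost every $x'$. Exhausting $\mathbb R^n$ by boxes gives (1).

*Step 2: splitting.* Fix $e_0\in\mathcal C$ and a smooth $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. Put
$$\hat\mu_+=\chi(\xi\cdot e_0)\hat\mu,\qquad\hat\mu_-=\hat\mu_+-\hat\mu .$$
The spectrum of $\mu_\pm$ lies in the union of $\pm K$ and a bounded set. Hence the Fourier–Laplace transforms
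$$G_\pm(z)=(2\pi)^{-n}\langle\hat\mu_\pm,e^{iz\cdot\xi}\rangle \tag{3.2}$$
are holomorphic on $\pm T$ and have boundary values $\mu_\pm$. Applying (3.1) to $\mu_\pm$ gives, for every real $x'$,
$$\mu_{x'}=G_+(x',\cdot+i0)-G_-(x',\cdot-i0).$$

Let $a\in A$. By Painlevé's theorem, $G_+(a,\cdot)$ and $G_-(a,\cdot)$ continue each other across $\mathbb R\setminus\operatorname{supp}\mu_a$. Near an isolated point of its support, $\mu_a$ is a finite combination of derivatives of a Dirac mass, and so it is the jump of a rational function. Subtracting this function shows that the singularity is a pole. Thus $G_\pm(a,\cdot)$ are restrictions of a single meromorphic function on $\mathbb C$.

*Step 3: extension.* Let $U$ be any polydisc containing a part of $A$ of positive measure. If $\Delta$ is the unit disc about $iR$ and $R$ is large, then $U\times\Delta\subset T$. Lemma 2.6 extends $G_+$ meromorphically to $U\times\mathbb C$. The extension agrees with $G_+$ on the convex set $T\cap(U\times\mathbb C)$. Letting $U$ grow, we obtain a meromorphic function $G$ on $\mathbb C^n$ that extends $G_+$.

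In the same way $G_-$ extends to a meromorphic function $\tilde G$. Write $G-\tilde G=P/Q$ with $P,Q$ entire. By Step 2, $P$ vanishes on $A\times\mathbb C$. Since $A$ has positive measure, $P\equiv0$. We have shown that
$$G_+\text{ and }G_-\text{ are restrictions of one meromorphic function }G\text{ on }\mathbb C^n. \tag{3.3}$$

*Step 4: the support.* The polar set $Z$ of $G$ is empty or a hypersurface, and it misses $\pm T$. Near a real point outside $Z$ the two boundary values agree, so $\mu=0$ there. Conversely, near a real point outside $\operatorname{supp}\mu$, the edge-of-the-wedge theorem makes $G$ holomorphic. Hence $\operatorname{supp}\mu=Z_{\mathbb R}$.

*Step 5: the periodic case.* Now $G$ and $Z$ are periodic. Choose a basis of $\mathbb Z^n$ whose last vector lies in $\mathcal C$. An inequality of the form (2.1) holds in the corresponding coordinates. Therefore $Z/2\pi\mathbb Z^n$ is proper over $\mathbb C^{n-1}/2\pi\mathbb Z^{n-1}$, and it is a branched cover of some finite degree $d$. So $Z$ is the zero set of
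$$\prod_{j=1}^d\big(e^{iw}-e^{iw_j(z')}\big),$$
where the $w_j(z')$ are the points of the fibre. The coefficients of this polynomial in $e^{iw}$ are entire and periodic in $z'$, and they are $O(e^{dL|\operatorname{Im}z'|})$. They are therefore trigonometric polynomials. ∎

### 3.3 Proof of Theorem 3.1

Clearly (a) implies (b).

Assume (b), and let $U_\pm$ be the functions (3.2) associated with $u$. Then $\partial_eU_\pm$ are the functions associated with $\partial_eu$. This measure is carried by $J_u$, so (3.3) holds for it. Applying this to a basis of $\mathbb R^n$ contained in $\mathcal C$, we find that $dU_+$ and $dU_-$ are restrictions of one closed meromorphic $1$-form $\omega$ on $\mathbb C^n$. Its polar set $Z$ is Lee–Yang. Let $Z_j$ be the irreducible components of $Z$.

Near a real point outside $Z$, both $U_+$ and $U_-$ extend as primitives of $\omega$. So $u=U_+-U_-$ is locally constant there. Put
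$$a_j=-\oint\omega ,$$
where the integral is over the positively oriented boundary of a small complex disc transversal to $Z_j$ at a regular point of $Z$. The form $\omega$ is closed and $Z_j\setminus\operatorname{Sing}Z$ is connected, so $a_j$ does not depend on the disc.

Fix $e\in\mathcal C$. By Lemma 2.3(3), almost every line in direction $e$ meets $Z$ only at regular points, and transversally. At a crossing with $Z_j$, the increment of $U_+$ is the integral of $\omega$ over a small upper semicircle. The increment of $U_-$ is the integral over the lower semicircle. Hence $u$ jumps by $a_j$.

In particular, $a_j$ is real whenever $Z_j$ has a real point, and we discard any other components. The function $u-\sum a_jN_{Z_j}$ is constant on almost every line in each direction of $\mathcal C$. It is therefore constant, which proves (c).

Finally, assume (c). Lemma 2.3(3), applied to $\bigcup Z_j$, gives
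$$|\partial_eu|=\sum_j|a_j|\,\partial_eN_{Z_j}\qquad(e\in\mathcal C).$$
So each $N_{Z_j}$ with $a_j\ne0$ is an image, and $\sum a_j\partial_eN_{Z_j}$ converges in $\mathcal S'$. By Theorem 2.4, $\operatorname{spec}\partial_eu\subset W$ for all $e\in\mathcal C$. These directions span $\mathbb R^n$ and $0\in W$, so (a) follows. ∎

**Corollary 3.3.** *Let $u,v$ be images with $\hat u=\hat v$ outside $W$. Suppose that $\mathcal H^{n-1}(J_u\cap\Sigma)=0$ for every Lee–Yang set $\Sigma$. Then $v$ has almost every edge of $u$, with the same jump, and*
$$|Dv|=|Du|+|D(v-u)| .$$
*If $J_v$ satisfies the same hypothesis, then $v-u$ is constant.*

*Proof.* The measure $D(v-u)$ is zero or is carried by a Lee–Yang set $\Sigma$, and $|Du|(\Sigma)=0$. Under the last hypothesis, $|Dv|(\Sigma)=0$ as well. ∎

**Remark 3.4.**

- If $u$ in Corollary 3.3 is periodic, then it minimises both edge measure and total variation per period among periodic *piecewise constant* images with the same data. It is the only minimiser, up to constants.
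- Theorem 3.1 has no analogue for piecewise smooth functions. Multiply a step across any smooth hypersurface, with normals in the interior of $W$, by a bump function. Subtracting a suitable Schwartz function then moves the spectrum into $W$ without changing the edge.

## 4 Size-Independent Stability

Fix a closed spherical cap $I\subset\mathcal C\cap\mathbb S^{n-1}$ with non-empty interior. In this section a *beam* is a line $\ell=x'+\mathbb Re$ with $e\in I$ and $x'\in e^\perp$. Beams carry the measure $d\ell=dx'\,de$.

**Definition 4.1.** A closed set $\Gamma\subset\mathbb R^n$ is *$M$-sparse* if, on almost every beam, each unit segment contains at most $M$ points of $\Gamma$. A family $\mathcal G$ of $M$-sparse sets is *admissible* if it is translation invariant and compact in the following sense. Every sequence in $\mathcal G$ has a subsequence $\Gamma_k$ for which there is $\Gamma\in\mathcal G$ such that each compact set disjoint from $\Gamma$ is eventually disjoint from $\Gamma_k$.

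We write $\mathcal P(\mathcal G)$ for the set of images $f$ that have bounded jumps and satisfy $\operatorname{supp}Df\subset\Gamma$ for some $\Gamma\in\mathcal G$. The bound on the jumps may depend on $f$. In applications $f$ is the difference of two samples and $\Gamma$ is the union of their edges.

*The edge norm.* Put $m=4M$ and define
$$[f]_x^2=\int\ \sup_\Phi\Big|\int_\ell f\,\partial_e\Phi\Big|^2\,d\ell .$$
The supremum is taken separately on each beam, over $\Phi\in C_c^\infty(B(x,1))$ with $\|\Phi\|_{C^m}\le1$. Thus $[f]_x$ measures the jumps of $f$ near $x$ in a weak norm along each beam and in $L^2$ across beams.

For example, suppose that $u$ and $v$ each have a single jump on $\ell\cap B(x,1)$, of height $+1$ and located in $B(x,1/2)$. For $f=u-v$, the supremum is then comparable to the distance between the two jumps. So for isolated edges, $[f]_x$ controls the $L^2$ displacement.

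*The data norm.* Let $I^\perp=\bigcup_{e\in I}e^\perp$, which meets $W$ only at the origin. Choose a smooth even function $p:\mathbb R^n\to[0,1]$, homogeneous of degree zero for $|\xi|\ge2$, such that

- $\{p=0\}=W\cup\overline{B(0,1)}$;
- $p=1$ on the part of a conic neighbourhood of $I^\perp\setminus\{0\}$ where $|\xi|\ge2$.

Put $\mathcal B=\langle D\rangle^{-1/2}p(D)$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Then $\mathcal Bf$ depends only on the measured frequencies. In the plane it is a filtered back projection.

**Theorem 4.2.** *For an admissible family $\mathcal G$ the following are equivalent.*

- (a) *No member of $\mathcal G$ contains a Lee–Yang set.*
- (b) *Every $f\in\mathcal P(\mathcal G)$ with $\mathcal Bf=0$ is constant.*
- (c) *For every $q\ge0$ there is $C$ such that, for all $f\in\mathcal P(\mathcal G)$ and $x\in\mathbb R^n$,*
$$[f]_x^2\le C\int_{\mathbb R^n}\frac{|\mathcal Bf(x+h)|^2}{(1+|h|)^q}\,dh. \tag{4.1}$$

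The right side is read as $+\infty$ if $\mathcal Bf\notin L^2_{\rm loc}$. Note that sparsity limits only the number of crossings per unit length. A whole beam may cross infinitely many edges.

### 4.1 Sketch Proof

If (4.1) fails, we recentre a sequence of counterexamples near their worst points and normalise them. The limit produces no data and has sparse edges, so it vanishes by Theorem 3.2. To reach a contradiction we must show that the edge norm cannot escape into oscillations. Sparsity prevents oscillation along a beam (Lemma 4.3). Oscillation across beams is recorded in the data (Lemma 4.4).

### 4.2 Compactness Lemmas

**Lemma 4.3.** *There is a finite set $\mathcal F\subset C_c^\infty(\mathbb R^n)$ such that, for every image $f$ with $\operatorname{supp}Df$ contained in an $M$-sparse set,*
$$[f]_0\le C\sum_{\Psi\in\mathcal F}\|\mathcal R(\Psi f)\|_{L^2(d\ell)} .$$

*Proof.* Choose $m+1$ disjoint closed shells centred at the origin in $\{1<|x|<2\}$. For each, fix a smooth cutoff $\zeta$ that equals one on the ball enclosed by the shell and zero beyond the shell.

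On almost every beam, the derivative $\lambda$ of $f|_\ell$ consists in $B(0,2)$ of at most $m$ point masses. So one of the shells contains none of them. Let $\zeta$ be its cutoff.

Given a test function $\Phi$ in the definition of $[f]_0$, let $P(t)$ be the polynomial of least degree that interpolates $\Phi(x'+te)$ at the masses enclosed by this shell. Its degree is less than $m$. By Newton's formula and the bound on $\|\Phi\|_{C^m}$, its coefficients are bounded independently of the positions of the masses. Then
$$\langle\lambda,\Phi\rangle=\langle\lambda,\zeta(x)P(x\cdot e)\rangle .$$
The right side is a combination, with bounded coefficients, of the numbers
$$\langle\lambda,\zeta x^\alpha\rangle=-\sum_je_j\,\mathcal R\big(f\,\partial_j(\zeta x^\alpha)\big)(\ell),\qquad|\alpha|<m .$$
Let $\mathcal F$ consist of all the functions $\partial_j(\zeta x^\alpha)$. ∎

From now on write $\varpi(x)=(1+|x|)^{-q}$.

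**Lemma 4.4.** *Let $f_k$ be as in Lemma 4.3. If $f_k\to0$ in $\mathcal S'$ and $\int|\mathcal Bf_k|^2\varpi\to0$, then $[f_k]_0\to0$.*

*Proof.* For a compactly supported distribution $g$, put
$$\|g\|_I^2=\int_I\int_{e^\perp}|\hat g|^2\,d\xi\,de .$$
By Lemma 4.3 and the Fourier slice theorem, it suffices to prove $\|\Psi f_k\|_I\to0$ for each $\Psi\in C_c^\infty$. We split
$$\Psi f_k=\Psi\,p(D)f_k+\Psi\,(1-p(D))f_k .$$

For $g$ supported in a fixed ball,
$$\|g\|_I^2\le C\int|\hat g|^2|\xi|^{-1}d\xi\le C\|g\|_{H^{-1/2}}^2 .$$
Differentiation on the Fourier side gives $\|\varpi^{-1/2}\langle D\rangle^{1/2}(\Psi h)\|_{L^2}\le C\|h\|_{H^{1/2}}$. By duality,
$$\|\Psi\,p(D)f_k\|_{H^{-1/2}}=\|\Psi\langle D\rangle^{1/2}\mathcal Bf_k\|_{H^{-1/2}}\le C\|\varpi^{1/2}\mathcal Bf_k\|_{L^2}\to0 .$$
This deals with the first term.

The Fourier transform of the second term at $\xi$ is $(2\pi)^{-n}\langle\hat f_k,\theta_\xi\rangle$, where
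$$\theta_\xi(\eta)=(1-p(\eta))\hat\Psi(\xi-\eta).$$
If $\xi\in I^\perp$, $|\xi|\ge4$ and $\eta\in\operatorname{supp}(1-p)$, then $|\xi-\eta|\ge c(|\xi|+|\eta|)$. Hence $\{\langle\xi\rangle^n\theta_\xi:\xi\in I^\perp\}$ is bounded in $\mathcal S$. A convergent sequence in $\mathcal S'$ converges uniformly on bounded sets. So the Fourier transform is $o(1)\langle\xi\rangle^{-n}$ uniformly on $I^\perp$, and the second term also tends to zero in $\|\cdot\|_I$. ∎

### 4.3 Proof of Theorem 4.2

For $\Phi\in C_c^\infty(B(x,1))$, Fubini's theorem and the Cauchy–Schwarz inequality give $\int_I|\langle\partial_ef,\Phi\rangle|\,de\le C[f]_x\|\Phi\|_{C^m}$. Since $I$ has non-empty interior,
$$|\langle Df,\Phi\rangle|\le C[f]_x\|\Phi\|_{C^m}. \tag{4.2}$$
In particular, (c) implies (b).

*(b) implies (a).* Suppose that $\Gamma\in\mathcal G$ contains a Lee–Yang set $Z_{\mathbb R}$. By Lemma 2.3 and sparsity, $\partial_eN_Z(B(0,R))\le C(1+R)^n$ for almost every $e\in I$. So $N_Z$ is a non-constant member of $\mathcal P(\mathcal G)$, and its spectrum lies in $W$ by Theorem 2.4. The set $W$ is the closure of its interior, so $p$ vanishes to infinite order on it. Hence $\mathcal BN_Z=0$, contradicting (b).

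*(a) implies (c).* Suppose that (4.1) fails for some $q$. By translation invariance there are $g_k\in\mathcal P(\mathcal G)$ with
$$[g_k]_0^2>k\int|\mathcal Bg_k|^2\varpi .$$
Each function $x\mapsto[g_k]_x$ is bounded, because $g_k$ has sparse edges and bounded jumps. Choose $x_k$ with
$$[g_k]_{x_k}^2\varpi(x_k)\ge\tfrac12\sup_x\,[g_k]_x^2\varpi(x),$$
and put $f_k=g_k(x_k+\cdot)/[g_k]_{x_k}$. Since $\varpi(x_k+x)\ge\varpi(x_k)\varpi(x)$, we have
$$[f_k]_0=1,\qquad[f_k]_x^2\le\frac2{\varpi(x)},\qquad\int|\mathcal Bf_k|^2\varpi\le\frac2k. \tag{4.3}$$

By (4.2), (4.3) and a partition of unity, $Df_k$ is bounded in $\mathcal S'$. Subtract constants so that $\langle f_k,\Phi_0\rangle=0$ for a fixed test function $\Phi_0$ of integral one. This does not affect (4.3). Every Schwartz function of integral zero is the divergence of a Schwartz vector field, so $f_k$ is now bounded in $\mathcal S'$.

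Pass to a subsequence with $f_k\to f$ in $\mathcal S'$. By admissibility we may also assume that $\operatorname{supp}Df\subset\Gamma$ for some $\Gamma\in\mathcal G$.

By (4.3), $\mathcal Bf=0$. Hence $\operatorname{spec}f\subset W\cup\overline{B(0,1)}$. For almost every $e\in I$, almost every line in direction $e$ meets $\Gamma$ in a discrete set. For such $e$, the distribution $\partial_ef$ satisfies assumption (1) of Theorem 3.2. If it were non-zero, its support would be a Lee–Yang set inside $\Gamma$, which (a) forbids.

So $Df=0$, and the normalisation gives $f=0$. Lemma 4.4 now gives $[f_k]_0\to0$, contradicting (4.3). ∎

### 4.4 Consequences

**Corollary 4.5.** *Let $\mathcal G$ be admissible, with no member containing a Lee–Yang set. The following hold for $f\in\mathcal P(\mathcal G)$, with constants independent of $f$, $x$ and $R$.*

1. *If $n=2$ and $f$ has compact support, of any diameter, then*
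$$\int_{\mathbb R^2}[f]_x^2\,dx\le C\int_{\mathcal C\cap\mathbb S^1}\int_{e^\perp}|\mathcal Rf(e,x')|^2\,dx'\,de. \tag{4.4}$$
2. *If $|f|\le1$, then for every $N$ and all $R\ge1$,*
$$[f]_x\le C_N\big(\|\mathcal Bf\|_{L^2(B(x,R))}+R^{-N}\big).$$
3. *If $|f|\le1$, then*
$$\inf_{c\in\mathbb R}\|f-c\|_{L^1(B(x,1/2))}\le C[f]_x^{1/(m+1)} .$$

*Proof.* For (1), integrate (4.1) in $x$ with $q=3$. Then use
$$\|\mathcal Bf\|_{L^2}^2\le C\int_{\mathbb R^2\setminus W}|\hat f|^2|\xi|^{-1}d\xi .$$
By the Fourier slice theorem, the last integral is a constant multiple of the integral on the right of (4.4).

The symbol of $\mathcal B$ is smooth and of order $-1/2$, so its kernel is integrable and $\|\mathcal Bf\|_\infty\le C\|f\|_\infty$. Now (2) follows from (4.1) with $q=n+2N$.

For (3), let $f_h$ be a mollification of $f$ at scale $h\le1/4$. Sparsity bounds $|Df|(B(x,1))$, so $\|f-f_h\|_{L^1(B(x,1/2))}\le Ch$. By (4.2), $\|\nabla f_h\|_{L^1(B(x,1/2))}\le Ch^{-m}[f]_x$. Apply the Poincaré inequality. Since $[f]_x\le C$, we may take $h$ to be a fixed small multiple of $[f]_x^{1/(m+1)}$. ∎

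Part (2) says that the edges near a point are determined, up to a rapidly decaying error, by a window of $\mathcal Bf$ around that point. The window does not need to grow with the sample.

## 5 Results for Particular Samples

Condition (a) of Theorem 4.2 can often be checked with one of two tests.

**Lemma 5.1.** *Let $\Sigma$ be a Lee–Yang set.*

1. *No non-empty compact subset of $\Sigma$ is relatively open.*
2. *If an irreducible complex hypersurface $V$ meets $T$, then $\mathcal H^{n-1}(V\cap\Sigma)=0$. Countably many such hypersurfaces cannot cover $\Sigma$.*

*Proof.* By Lemma 2.3(2), a subset as in (1) would project onto a non-empty compact open subset of $\mathbb R^{n-1}$, which is impossible. The same lemma gives $\mathcal H^{n-1}(\Sigma)>0$. In (2), write $\Sigma=Z_{\mathbb R}$. Since $V\not\subset Z$, we have $\dim_{\mathbb C}(V\cap Z)\le n-2$, so the real points of $V\cap Z$ are $\mathcal H^{n-1}$-null. ∎

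In Sections 5.1 and 5.2, $\mathcal G$ consists of the unions of two edge sets of the stated kind. Theorem 4.2 and Corollary 4.5 then apply to the difference of any two bounded samples with such edges.

### 5.1 Convex Grains

Consider any collection of compact convex grains of diameter at most $1$, at mutual distances at least $2$. Polytopes and degenerate grains are allowed. The edge set is the union of their boundaries.

Almost every beam meets each boundary at most twice, and Blaschke's selection theorem gives compactness. So $\mathcal G$ is admissible. A grain of one collection meets at most one grain of the other. Every member of $\mathcal G$ is therefore a locally finite disjoint union of compact sets, and by Lemma 5.1(1) it contains no Lee–Yang set.

Hence (4.1) holds for every cone $\mathcal C$, with a constant independent of the number, shapes and densities of the grains.

### 5.2 Laminates Without Visible Edges

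Let $n=2$, $\mathcal C=\{y>L|x|\}$ and $0<\varepsilon<1/4$. Consider edge sets
$$\bigcup_{j\in\mathbb Z}\{y=j+a_j\sin(Lx+\phi_j)\},\qquad a_j\in[\varepsilon,2\varepsilon],\quad\phi_j\in\mathbb R,$$
and their translates. Every slope is less than $L/2$ in modulus, so every edge is microlocally invisible.

Each beam crosses each graph once, and compactness follows from a diagonal argument. So $\mathcal G$ is admissible. The complex graph $w=j+a_j\sin(Lz+\phi_j)$ is irreducible. It meets $T$ where $Lz+\phi_j=is$ with $s$ large, because there $\operatorname{Im}w=a_j\sinh s>s=L|\operatorname{Im}z|$. By Lemma 5.1(2), estimate (4.1) holds.

The shape of the waves matters. The sets $\{\sin y=\varepsilon\sin Lx\}$ and $\{\cos y=0\}$ are both Lee–Yang, and their branches alternate. The difference of their counting functions is a two-valued laminate, with curved edges, whose spectrum lies in $W$.

### 5.3 An Unstable Array of Crystals

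The separation in Section 5.1 cannot be replaced by an arbitrary positive distance. With $\mathcal C$ as above, fix $0<s<L$ and let $\sigma_\pm$ be the indicator function of $\{\sin(y\pm sx)>0\}$. Then
$$u=\sigma_+(1-\sigma_-),\qquad v=\sigma_-(1-\sigma_+)$$
are periodic arrays of separated rhombi. Their difference $\sigma_+-\sigma_-$ has its spectrum in $W$.

Now keep only the grains in the region $\{|y+sx|<R,\ |y-sx|<R\}$, with $R\in2\pi\mathbb N$, and call the difference $f_R$. Both samples have compact support, so their limited angle sinograms differ. However, the integral of $\sigma_\pm-\frac12$ over any segment with direction in $\mathcal C$ is uniformly bounded. The right side of (4.4) for $f_R$ is therefore $O(R)$, while the left side is at least $cR^2$. Thus a Lee–Yang set in the infinite limit forces the stability constant for these finite samples to grow with their size.

## 6 Conclusions and Outlook

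Among piecewise constant images of locally finite edge measure and polynomial growth, the missing wedge hides only constants and combinations of counting functions of Lee–Yang hypersurfaces. For admissible families of edge sets, excluding these hypersurfaces is necessary and sufficient for the local Lipschitz estimate (4.1). In answer to the question raised in [1], a prior within such a class does not need to supply the shape of the invisible edges, because the data determine it stably.

Three questions remain. The constant in (4.1) comes from a compactness argument, so we do not know how it depends on the angular range. We have used a continuum of beam directions, and have not treated finitely many. Finally, the classes considered here are not convex, and we have not shown that total variation regularisation, or the joint model of [1], attains the estimate.

## Appendix A. Theorem 2.4

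**Theorem.** *If $Z$ is a Lee–Yang hypersurface and $N=N_Z$ is an image, then $\operatorname{spec}N\subset W$.*

No growth condition is assumed on the defining function $F$. The proof therefore begins by transferring a bound on the real zeros to the complex ones.

*Proof.* Use coordinates adapted to a unit vector $e\in\mathcal C$. Let $\#(z',R)$ be the number of zeros of $F(z',\cdot)$ in $|w|\le R$, with multiplicity.

*Part i: real zeros.* By monotonicity in the directions of $\mathcal C$, the value $N(x)$ lies between the averages of $N$ over the balls $B(x\pm e,1/L)$. So $N$ has pointwise polynomial growth. By Lemma 2.3, there is $k$ such that
$$\#(x',R)\le C(1+|x'|+R)^k\qquad\text{for all real }x'. \tag{A.1}$$

*Part ii: complex zeros.* Fix a real $x'$, a real unit vector $v\in\mathbb R^{n-1}$ and $R\ge1$. On the rectangle $Q=\{|\operatorname{Re}\zeta|\le R,\ 0\le\operatorname{Im}\zeta\le R\}$, define
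$$\psi(\zeta,w)=\max\big\{0,\ R^2-\operatorname{Re}(\zeta^2+w^2)-(L^2+3)R\operatorname{Im}\zeta\big\},$$
$$S(\zeta)=\sum_{w:\,F(x'+\zeta v,w)=0}\psi(\zeta,w).$$
By (2.1), each term satisfies
$$\psi(\zeta,w)\le\max\big\{0,\ R^2-(\operatorname{Re}\zeta)^2-(\operatorname{Re}w)^2-2R\operatorname{Im}\zeta\big\}.$$
So only zeros in a fixed compact set contribute. It follows that $S$ is continuous on $Q$, and that $S=0$ on the top and on both vertical sides.

The function $\psi$ is plurisubharmonic. The contributing zeros are locally holomorphic in $\zeta$ away from a discrete set. Hence $S$ is subharmonic inside $Q$. The maximum principle and (A.1) give
$$S\le CR^2(1+|x'|+R)^k\quad\text{on }Q.$$

There is $\delta=\delta(L)>0$ such that $\psi\ge R^2/2$ when $|\zeta|,|w|\le\delta R$. Write an arbitrary $z'\in\mathbb C^{n-1}$ as $x'+itv$ with $t\ge0$, and take $R=(1+t+\rho)/\delta$. This yields
$$\#(z',\rho)\le C(1+|z'|+\rho)^k\qquad\text{for all }z'\in\mathbb C^{n-1},\ \rho\ge0. \tag{A.2}$$

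The bound (A.2) holds for each of $n$ linearly independent directions in $\mathcal C$. In the metric that makes these directions orthonormal, Wirtinger's formula expresses the volume of a hypersurface as the sum of the volumes of its coordinate projections, counted with multiplicity. Hence the volume of $Z\cap\{|z|\le\rho\}$ grows at most polynomially in $\rho$.

*Part iii: traces.* Let $\hat\varphi\in C_c^\infty(-b,b)$. Then $\varphi$ is entire and $|\varphi(w)|\le C_j(1+|w|)^{-j}e^{b|\operatorname{Im}w|}$ for every $j$. By (2.1) and (A.2), the sum
$$S_\varphi(z')=\sum_{w:\,F(z',w)=0}\varphi(w)$$
converges and satisfies
$$|S_\varphi(z')|\le C(1+|z'|)^ke^{bL|\operatorname{Im}z'|}. \tag{A.3}$$

We claim that $S_\varphi$ is entire. Let $\chi_\rho(w)=\chi(w/\rho)$, where $\chi\in C_c^\infty(\mathbb C)$ equals one on the unit disc. The corresponding sums $S_{\varphi\chi_\rho}$ are continuous and converge locally uniformly to $S_\varphi$. For a test form $\alpha$ of bidegree $(n-1,n-2)$ on $\mathbb C^{n-1}$, Stokes' theorem on analytic sets gives
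$$\int S_{\varphi\chi_\rho}\,\bar\partial\alpha=\int_Z\varphi\chi_\rho\,\bar\partial\alpha=-\int_Z\varphi\,\bar\partial\chi_\rho\wedge\alpha .$$
Over $\operatorname{supp}\alpha$, the quantity $\operatorname{Im}w$ is bounded on $Z$, so $\varphi$ decays rapidly there. By the volume bound, the last integral tends to zero as $\rho\to\infty$. Thus $\bar\partial S_\varphi=0$, as claimed.

*Part iv: the spectrum.* By (A.3) and the Paley–Wiener–Schwartz theorem, the restriction of $S_\varphi$ to $\mathbb R^{n-1}$ has its spectrum in $\{|\xi'|\le bL\}$. By Lemma 2.3(4),
$$\langle\partial_eN,g\otimes\varphi\rangle=\int g\,S_\varphi\,dx'\qquad\text{for all }g\in\mathcal S(\mathbb R^{n-1}).$$
So the Fourier transform of $\partial_eN$ vanishes on $\{|\xi'|>bL,\ |\xi_n|<b\}$. Since $b>0$ is arbitrary,
$$\operatorname{spec}\partial_eN\subset\{\xi:\ |\xi-(\xi\cdot e)e|\le L|\xi\cdot e|\}. \tag{A.4}$$

Now let $\xi^0\notin W$, and choose a unit vector $e^0\in\mathcal C$ orthogonal to it. The constant $L$ is uniform near $e^0$. We can therefore choose a unit vector $e\in\mathcal C$ with $\xi^0\cdot e\ne0$, so close to $e^0$ that $\xi^0$ lies outside the cone in (A.4). Near $\xi^0$ we then have $(\xi\cdot e)\hat N=0$ and $\xi\cdot e\ne0$. Hence $\hat N=0$ near $\xi^0$. ∎
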